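# Near-Minimal Look-Up Tables for Multi-Object Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation-aware placement saves communication by putting objects that are requested together on one node. Unlike hashing, it needs a look-up table wherever operations are dispatched. This paper asks how many bits that table must have to deliver a given fraction of the operations to a node holding all of their objects.

We give one formula for every workload of operations of bounded size, with arbitrary object sizes and node capacities. Roughly, a group of co-located objects costs τ\* − 1 node addresses, where τ\* is the fractional vertex cover number of its operations. The lower bound holds for any decoder that works for all namings of the objects. The matching construction assumes ideal hash functions and allows slack ε in the missed fraction and in the loads, relative to the largest capacity. For fixed ε and n nodes, the bounds differ by O(p log log n + n log² n) bits, where p is the number of objects needed to meet every operation. The formula itself ranges up to p log n.

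We also treat tables that locate each object separately. If every operation has at least d₀ objects, decoding their names jointly divides the leading term by at least d₀, on every instance.

## 1 Introduction

A distributed system can execute a multi-object operation without moving data when the requested objects share a node. Zhong, Shen and Seiferas [19] choose placements for this purpose from observed correlations. They note that every node must then keep a table of object locations. They also note that the table shrinks if only a few *important* objects are optimized and the rest are hashed. Thus memory buys locality, and we ask for the best possible rate of exchange.

An example shows that a list of locations is the wrong thing to store. Suppose that the keywords CAR, DEALER and USED are queried two at a time, and that the workload has many such triples, to be spread evenly over n nodes. Storing locations takes 3 log n bits per triple. Hashing CAR and storing the other two locations takes 2 log n bits.

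Now identify the nodes with the non-vertical lines in the plane over a field of √n elements. Give each keyword a point, with a hashed first coordinate and a second coordinate read from the table. Send a query to the line through its two points. The table only has to make the three points collinear. This is one linear equation, and it costs ½ log n bits. The table does not say where any single keyword lives, yet nearly every query reaches the right node.

We prove that the constant ½ is optimal, and we find the corresponding quantity for every workload of bounded-size operations. Section 1.1 describes where the problem arises. Section 2 gives the model, the lower bound and the construction, and then discusses related work. Section 3 considers computation cost and partial optimization. Section 4 solves a family of workloads explicitly, and Section 5 concludes.

### 1.1 Motivating Applications

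A search front end sees all keywords of a query before it chooses a node. Likewise, the router of a partitioned database may see several keys of a transaction at once, and the size of its table is a recognized obstacle to fine-grained partitioning [5, 18].

In both settings the table is replicated at every dispatcher. An operation that it fails to deliver can take a slower path, for example through forwarding records stored once at hashed nodes. We count the bits of the replicated table and the weight of the operations that need the slower path.

## 2 Algorithmic Foundation

### 2.1 Problem Definition and Memory Lower Bound

As in [19], T is a set of t objects with sizes s(i), and N is a set of n ≥ 2 nodes with capacities c(k). Let c\* be the largest capacity. A placement f : T → N is *feasible* if it respects the capacities.

The workload is a family Q of *operations*. Each operation q is a nonempty set of at most d objects and has weight w(q) > 0. The weights sum to 1. An operation is *local* if f is constant on it. We fix a set P of p important objects that meets every operation; P = T is always allowed.

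Logarithms are binary, 0 < ε ≤ ½, and constants in O(·) depend only on d. For a vector y we write y(A) for its sum over A.

**Tables.** A *naming* gives the objects distinct names from a finite set U with |U| ≥ t. A B-bit *router* is a decoder that maps a table z ∈ {0,1}^B and a set of at most d names to a node. The decoder may depend on the instance and on public random bits, and it may use unlimited time. It may not depend on the naming, since otherwise the table could be hidden in its code.

An operation is a *hit* if the node returned for its names holds all of its objects. Otherwise it is a *miss*. The router *achieves v* if, for every naming, with probability at least ½ there are a table and a feasible placement whose misses weigh at most v.

A *directory* is the conventional special case. Its decoder takes one name and must return f(i) for every object i, so its hits are exactly the local operations. For pairs, with w({i,j}) proportional to correlation times communication overhead, its miss weight is the objective of [19].

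**Plans.** A *plan* consists of a feasible placement, a partition of T into *blocks* that each lie on one node, and a vector y ∈ [0,1]^T. Think of y(i) as the fraction of an address that object i carries. The plan *covers* q if q lies inside a block and y(q) ≥ 1. Its *loss* is the weight of the uncovered operations.

The *excess* of a block C is x(C) = max(y(C) − 1, 0). Let x_k be the total excess on node k. The *price* of the plan is

$$\Psi=\sum_{k\in N}x_k\log\frac{x(N)}{x_k}=\min_{\mu}\sum_{k\in N}x_k\log\frac1{\mu_k}.\tag{1}$$

Here μ ranges over probability distributions on N, and terms with x_k = 0 vanish. The second form, which is Gibbs' inequality, shows that the price is nondecreasing and homogeneous in (x_k). If the excess is evenly spread, the price is x(N) log n.

Let **Φ(v)** be the least price of a plan with loss at most v. Let **Φ₁(v)** be the same minimum over plans with y ≡ 1. When Φ(v) is finite it is at most p log n, because y can be the indicator of P.

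For Y ⊆ Q, the *components* of Y are the connected components of the hypergraph Y on the objects it uses. The fractional vertex cover number τ\*(C) of a component is the least y(C) over y ≥ 0 with y(q) ≥ 1 for each of its operations. If κ assigns the components to nodes, let Ψ(Y,κ) be the value of (1) when each C puts excess τ\*(C) − 1 on κ(C).

There are too many possible sets of hits for a union bound. Our first lemma reduces them to few small witnesses. Put

$$K=4dp,\qquad \eta=\varepsilon^2/(4d^2),\qquad M=\lceil 16/\eta^2\rceil .$$

**Lemma 1** *There is a random list of 2KM operations with the following property. Let f be any feasible placement, and let H be any set of operations local under f with w(H) ≥ 1 − v. With probability at least ½, some set of at most K list entries forms a family Y ⊆ H with Ψ(Y,f) ≥ Φ(v + ε).*

**Proof:** A *draw* is a triple (q,i,q′). Here q has distribution w, the object i is uniform in q, and q′ has distribution w conditioned on containing i. The list consists of the operations of KM independent draws.

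Fix ω ∈ [1,2]^T, generic and close to the all-ones vector. Then for each of the finitely many X ⊆ Q, the program

$$\min\{\omega\cdot y:\ y\ge0,\ y(q)\ge1\text{ for all }q\in X\}\tag{2}$$

has a unique solution y_X, and this solution also minimizes y(T). Hence y_X ≤ 1, it sums to τ\*(C) on each component C, and it vanishes elsewhere.

The *core* of a family Y is P together with the support of y_Y. A draw is *kept* if q, q′ ∈ H. It *violates* Y if it is kept and either y_Y(q) < 1 or two core objects in q ∪ q′ are not connected in Y.

*A small family that no draw violates.* Let X be the set of operations in kept draws. Take an optimal vertex of the dual of (2), which assigns weights to operations with total at most ω_i at each object i. Its value is at most 2p. A tight object carries weight at least 1, so at most 2dp objects are tight. The vertex is therefore supported on at most 2dp operations. Every Y ⊆ X containing these operations has the same optimal value, and so y_Y = y_X.

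Every operation meets P. Hence two objects of P that are connected in X are joined by a chain of objects of P in which each link uses at most two operations. A spanning forest of such links uses at most 2p operations. Let Y consist of these operations and the dual support, so that |Y| ≤ K.

An object in the support of y_Y lies in an operation of Y and is thus connected to P in Y. It follows that core objects connected in X are also connected in Y. So no draw violates Y.

*Fresh draws rarely violate it.* There are at most (2eM)^K sets of at most K list positions. Fix one, and condition on the draws that contain it. If a fresh draw violates the resulting family with probability above η, then all the other draws fail to violate it with probability at most e^{−ηK(M−1)}. We have 2eM·e^{−η(M−1)} ≤ ½. So with probability at least ½, a fresh draw violates the family Y found above with probability at most η. Assume that this holds.

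*From Y to a plan.* Group the core objects into blocks by connectivity in Y. For each object i that occurs in H, sample q_i from w conditioned on i ∈ q_i ∈ H. If i is outside the core, add it to the block of an object of q_i ∩ P. All remaining objects become singletons. Each block lies on one node of f. With y = y_Y we obtain a plan of price Ψ(Y,f).

Among the operations containing i, let δ_i be the fraction, by weight, that belongs to H. The operations of H that contain an object with δ_i < ε/(2d) weigh at most ε/2 in total.

Consider any other q ∈ H. If it is uncovered, then (q,i,q_i) violates Y for some i ∈ q. A fresh draw that begins with q therefore violates Y with probability

$$\sum_{i\in q}\frac{\delta_i}{|q|}\Pr[(q,i,q_i)\text{ violates }Y]\ \ge\ \frac{\varepsilon}{2d^2}\Pr[q\text{ is uncovered}].$$

Summing with weights w(q), the expected loss is at most v + ε/2 + 2d²η/ε = v + ε. Some outcome has loss at most v + ε, and its price Ψ(Y,f) is at least Φ(v + ε). ∎

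We next use Finner's inequality [7]. Suppose that each event E_q is determined by the coordinates in q of a vector of independent random variables. If ν_q ≥ 0 and $\sum_{q\ni i}\nu_q\le1$ for every i, then $\Pr[\bigcap_q E_q]\le\prod_q\Pr[E_q]^{\nu_q}$.

**Lemma 2** *Fix a deterministic decoder, a table, a family Y with |Y| ≤ K, and a number φ. Under a uniformly random naming, consider the event that all operations of each component C are sent to one node κ(C), and that Ψ(Y,κ) ≥ φ. Its probability is at most $(de^d)^K2^{-\varphi}$.*

**Proof:** First let the names be independent and uniform in U. Let μ_{j,k} be the probability that the set formed by j such names is sent to k. Put $\mu_k=\frac1d\sum_{j=1}^d\mu_{j,k}$.

By linear programming duality, each component C has weights ν as above with total τ\*(C). So all its operations go to k with probability at most $(d\mu_k)^{\tau^*(C)}$. Different components are independent, and their cover numbers sum to at most K. By (1), the event has probability at most

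$$d^K\sum_{\kappa:\,\Psi(Y,\kappa)\ge\varphi}\ \prod_C\mu_{\kappa(C)}\prod_C\mu_{\kappa(C)}^{\tau^*(C)-1}\ \le\ d^K2^{-\varphi}\sum_\kappa\prod_C\mu_{\kappa(C)}\ =\ d^K2^{-\varphi}.$$

The family Y uses u ≤ dK objects. Their names are distinct with probability at least u!/u^u ≥ e^{−u}. Conditioning on this event gives the claim. ∎

**Theorem 1** *A B-bit router that achieves v has*

$$B\ge\Phi(v+\varepsilon)-O(p\log(1/\varepsilon)).$$

*For a directory, the same bound holds with Φ₁ and t in place of Φ and p.*

**Proof:** Fix public bits for which at least half of the namings succeed. For each such naming, fix a successful table and placement, and let H be their set of hits.

Choose a uniform naming and, independently, the list of Lemma 1. With probability at least ¼, some table and some set of at most K list entries satisfy the event of Lemma 2 with φ = Φ(v + ε). A union bound for each fixed list gives

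$$\tfrac14\le 2^B\,(2eM)^K\,(de^d)^K\,2^{-\Phi(v+\varepsilon)},$$

which proves the first claim.

For a directory, take P = T, and replace y_X by the all-ones vector and τ\*(C) by |C| throughout. Lemma 1 then needs only the spanning forest. In Lemma 2, let μ be the distribution of the node returned for one uniform name. All objects of C go to k with probability $\mu_k^{|C|}$, and the rest is unchanged. ∎

### 2.2 A Polynomial-Time, Randomized Solution

We now turn a plan into a table. Object i receives linear equations for about a fraction y(i) of its block's address, so a covered operation collects enough equations to solve for that address. For most blocks we do not prescribe the address. We accept the one that the hash functions produce, which saves one address per block.

The storage device is a *hashed array* z ∈ F₂^m. Its keys are pairs ξ = (name, index). Ideal public hash functions give each key a uniform bit h(ξ) and a row a(ξ) ∈ F₂^m. The entries of a(ξ) are independent and equal 1 with probability θ = 4(ln m)²/m. Reading key ξ returns

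$$\beta(\xi)=a(\xi)\cdot z+h(\xi).$$

We use two arrays with independent hash functions. A further public hash function gives each key a uniform binary row g(ξ), which we truncate to the length needed.

Put λ = ⌈log(16(d+1)/ε)⌉ and σ = ε²c\*/(12 ln(16n)). A block is *large* if its total size exceeds σ, and *small* otherwise.

**Algorithm 2.1: BUILD(plan, ε)**

1. *Trim.* Replace y by a minimum fractional vertex cover of the covered operations. Let Z be its support.

2. *Form tiers.* Let J = ⌈log n⌉. For 0 ≤ j < J, tier j consists of the nodes with 2^{−j−1}x(N) < x_k ≤ 2^{−j}x(N). All other nodes form tier J. Each block belongs to the tier of its node in the plan.

3. *Assign addresses.* A tier of n′ nodes uses addresses of b = ⌈log(4n′/ε)⌉ bits. Let L_k be the total size of the small blocks on k, and let L be its sum over the tier. Divide the addresses into nonempty intervals, one owned by each node, with node k owning at most 2^b L_k/L + 1 of them. Any division will do if L = 0.

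4. *Define shares.* Object i ∈ Z gets the keys (i,1), …, (i,ℓ_i), where ℓ_i = ⌈y(i)b⌉ + λ. For a block C, let G_C be the matrix whose rows are the b-bit rows g(ξ) of its keys. Let β_C be the vector read at these keys.

5. *Solve and place.* Solve for a first array that meets the following conditions.
   - For a small block, β_C lies in the column space of G_C. Choose α_C uniformly among the solutions of G_Cα = β_C.
   - For a large block, β_C = G_Cα_C, where α_C is a fixed address of its node in the plan.

   Place each block C on the owner of α_C.

6. *Store headers.* In a second array, store for each i ∈ Z a fixed-length header containing its tier, ℓ_i, and λ check bits equal to zero.

The table consists of the two arrays, their lengths, and the address intervals.

To route an operation, read the headers of its names and discard the names with a nonzero check bit. Collect the equations g(ξ)·α = β(ξ) of the remaining names. If these names have a common tier and the solution α is unique, return its owner. Otherwise return any node.

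For a directory, skip Step 1, take Z = T and ℓ_i = b, and use the identity matrix for each object's rows. Every object then reads the whole address of its block.

### 2.3 The Optimality of the Table Size

The next lemma shows that a linear constraint costs one bit and that everything unconstrained stays random.

**Lemma 3** *Let V be an affine subspace of codimension Δ in the space of bit vectors on a finite set of keys, chosen independently of a and h. Let m = max(Δ + 8, 256). There is an event determined by a, of probability at least 63/64, on which Gaussian elimination finds an array whose readings on these keys lie in V. Given this event, those readings are uniform on V, and the readings at all other keys are uniform and independent.*

**Proof:** Choose dim V *free* keys whose coordinates parametrize V. Each of the Δ other keys ξ in the set gives one equation for z. Its row is a(ξ) plus a sum of rows of free keys. Its right side is h(ξ) plus a constant and a sum of h-values of free keys. The required event is that these Δ rows are linearly independent.

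Condition on the rows of the free keys. Since θ ≤ ½, any j given equation rows sum to zero with probability at most ((1 + e^{−2θj})/2)^m.

For j ≥ m/(8 ln m), this is at most e·2^{−m}. For smaller j, it is at most exp(−(m/4)·min(2θj,1)) ≤ m^{−2j}. The rows are therefore dependent with probability at most

$$e\,2^{\Delta-m}+\sum_{j\ge1}m^{-j}\ \le\ \frac e{256}+\frac1{255}\ <\ \frac1{64}.$$

The computed array depends only on a and the right sides. Each right side contains its own uniform bit h(ξ). So the array is independent of the h-values at free keys and at keys outside the set. The readings at all those keys are thus uniform and independent. ∎

**Theorem 2** *Assume ideal public hash functions. Given any naming and a plan of loss v and price Ψ, Algorithm 2.1 produces, with probability at least ½, a placement and a router such that:*

- *the misses weigh at most v + ε;*
- *each node's load exceeds its load in the plan by at most εc\*;*
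- *the number of table bits is at most*

$$\Psi+O\!\left(p\log\frac{\log n}{\varepsilon}+\frac{n\log^2n}{\varepsilon^2}\right).$$

*If y ≡ 1, the directory version has the same guarantees with t in place of p, and its misses weigh at most v.*

**Proof:** The program in Step 1 splits over the blocks. Hence that step increases no excess, and it increases neither price nor loss. Afterwards x(N) ≤ y(T) ≤ p. By complementary slackness, an optimal dual solution has weight 1 at every object of Z, so |Z| ≤ dp. By Lemma 3, both arrays are found except with probability 1/32. The estimates below use the distribution of readings given by that lemma.

*Misses.* Consider a covered operation. Each of its objects outside Z passes the header check with probability 2^{−λ}. Its objects in Z supply at least b + λ uniform rows, and these have rank below b with probability at most 2^{−λ}. If neither accident occurs, the decoder recovers α_C.

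The covered operations that miss thus have expected weight at most (d+1)2^{−λ} ≤ ε/16. Their weight exceeds ε with probability at most 1/16. In a directory, no covered operation misses.

*Loads.* Large blocks do not move. By Lemma 3, the vectors β_C of the small blocks are independent and uniform on their column spaces. So the addresses α_C are independent and uniform.

The new load of small blocks on node k is therefore a sum of independent terms in [0,σ]. Its mean is at most L_k + L/2^b ≤ L_k + εc\*/4. By Bernstein's inequality, it exceeds its mean by εc\*/2 with probability at most exp(−ε²c\*/(12σ)) = 1/(16n). So all the load bounds hold except with probability 1/16.

*Size.* A node with x_k > 0 lies in a tier of at most 2x(N)/x_k nodes. Indeed, a tier j < J has at most 2^{j+1} nodes, and in tier J we have x(N)/x_k ≥ n. Writing b_C for the address length of block C, we get

$$\sum_C x(C)\,b_C\le\Psi+x(N)\log(16/\varepsilon).\tag{3}$$

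Block C has ℓ(C) ≤ y(C)b_C + (λ+1)|C ∩ Z| keys. Let D_C = min(ℓ(C), b_C) − rank G_C. A small block imposes

$$\ell(C)-\operatorname{rank}G_C\ \le\ x(C)\,b_C+(\lambda+1)|C\cap Z|+D_C\tag{4}$$

constraints. Counting kernel vectors on the shorter side of G_C gives $\mathbb E\,2^{D_C}\le2$, so $\mathbb E D_C\le1$. Also D_C = 0 if C avoids Z, and D_C = 0 in a directory. Thus the D_C sum to at most 16|Z|, except with probability 1/16.

A large block that meets Z imposes at most b_C constraints beyond the right side of (4). Any other large block imposes none. There are at most nc\*/σ large blocks, so they add O(ε^{−2}n log² n + |Z| log(1/ε)) bits.

Finally, each header has O(log((log n)/ε)) bits, and the intervals take O(n log(n/ε)) bits. Together with (3) and (4), this gives the stated size. The failure probabilities sum to less than ½. ∎

Theorems 1 and 2 identify Φ as the memory needed by a router, and Φ₁ as the memory needed by a directory, up to the stated slack and additive terms. For example, if ε = 1/log n and p ≥ n log⁴ n, the additive terms for a router are O(log log n) bits per important object.

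**Theorem 3** *If every operation has at least d₀ objects, then Φ(v) ≤ Φ₁(v)/d₀. Consequently, suppose that some B-bit directory achieves v. Then, with ideal hash functions and capacities raised by εc\*, some router achieves v + 2ε with*

$$\frac B{d_0}+O\!\left(t\log\frac{\log n}{\varepsilon}+\frac{n\log^2n}{\varepsilon^2}\right)\text{ bits.}$$

**Proof:** In a plan with y ≡ 1, change y to the constant 1/d₀. The same operations are covered. Each excess becomes max(|C|/d₀ − 1, 0) ≤ (|C| − 1)/d₀, so (1) gives the first claim. For the second, apply Theorem 1 to the directory and Theorem 2 to an optimal plan of loss at most v + ε. ∎

### 2.4 Related Work

Schism [5] and the work of Tatarowicz et al. [18] study tables for fine-grained database partitioning. Smash [15] locates objects using perfect hashing. Retrieval structures [4, 6, 17] store prescribed locations in about t log n bits without storing names, and compressed static functions approach the entropy of those locations [2]. At the other extreme, k-perfect hashing [10] asks for balance and prescribes no co-location.

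These structures return a location for each key. Theorem 1 bounds all such directories, even when the placement is chosen to suit the data structure, and Theorem 3 goes below that bound. We know of no earlier instance-by-instance trade-off between table size and locality. The hashed array is the linear-system method of [6, 17], and its rank estimate is a standard calculation for sparse matrices [3].

Storing coded shares according to a fractional cover goes back to Naor and Roth [16]; see also [13] and, for hypergraphs, [12]. There a user can read only its own shares, and the covering constraints follow from that restriction. Our decoder can read the entire table, which need not consist of shares at all. The covering constraints arise here only because the decoder does not know the names. We must also optimize over the placement and over the operations that are abandoned.

Inequalities of Finner's type underlie hypergraph counting bounds [8] and lower bounds for parallel joins [1]. The second step of Lemma 1 is the sample compression argument of Littlestone and Warmuth [14]. The small support of an optimal fractional matching is classical [9]. The proof of Theorem 4 below adapts Karger's random contraction [11].

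## 3 Additional Systems Issues

### 3.1 Offline and Look-Up Overhead

Finding an optimal plan is NP-hard, because deciding whether Φ(v) is finite contains the placement problem of [19]. Once we have a placement and a set of local operations to cover, the remaining work is polynomial. We take the components of those operations as blocks, find y by linear programming, and run Algorithm 2.1. The fractional solution is used directly, rounded only to whole bits.

A look-up is much cheaper than the lower bound permits. Each reading is a parity of O(log² B) array bits in expectation. An operation therefore reads O(log(n/ε) log² B) table bits in expectation.

### 3.2 Partial Optimization with Directories

For directories, our additive terms grow with t. This is too coarse when only a few objects are optimized, as in [19]. For objects of equal size we can remove the dependence on t.

The *rank* of a partition is t minus its number of blocks. Its *cut* is the weight of the operations that do not lie inside a block. It *refines* f if each block lies on one node. Let ρ(v) be the least rank of a partition that refines a feasible placement and has cut at most v.

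**Theorem 4** *Let all sizes be 1 and all capacities be γt/n, where εn ≥ e²γ. Operations may have any size. A B-bit directory that achieves v has*

$$B\ge\rho\!\left(\frac v{1-\varepsilon}\right)\log\frac{\varepsilon n}{e^2\gamma}-1.$$

*With ideal hash functions and capacities multiplied by 1 + ε, a directory of ρ(v) log(8n/ε) + O(ε^{−2} n log n · log(n/ε)) bits achieves v.*

**Proof:** For the upper bound, run the directory version of Algorithm 2.1 with a single tier and no headers. A small block imposes (|C| − 1)b constraints, and a large block imposes b more. The load analysis is unchanged.

For the lower bound, start from the partition into singletons. While the cut exceeds v/(1−ε), pick a cut operation with probability proportional to its weight, and merge the blocks that it meets. Call the final partition Π.

Suppose that the non-local operations of f weigh at most v. If the current partition refines f, then the next one does so with probability at least ε. Hence ε^{−(number of steps)}, multiplied by the indicator of refining f, has nondecreasing expectation. Every step raises the rank, so

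$$\mathbb E\left[\varepsilon^{-\operatorname{rank}\Pi}\,\mathbf 1(\Pi\text{ refines }f)\right]\ge1.\tag{5}$$

Fix t names and assign them by a uniformly random bijection. Fix public bits for which at least half of the bijections succeed. Whether a table's placement is feasible does not depend on the bijection, so we may discard the infeasible tables.

Consider a remaining table and a partition of rank r. With names drawn independently from the t fixed ones, the partition would refine the table's placement with probability at most (γ/n)^r. At most 2r objects lie in non-singleton blocks, so conditioning on their names being distinct costs a factor of at most e^{2r}. For an outcome of Π, the probability is zero unless r ≥ ρ(v/(1−ε)).

Summing over tables and using (5), we obtain

$$\tfrac12\le2^B\left(\frac{e^2\gamma}{\varepsilon n}\right)^{\rho(v/(1-\varepsilon))}.\qquad ∎$$

For fixed ε and γ, both bounds charge (1 + o(1)) log n bits per unit of rank as n grows. A partition of rank r groups at most 2r objects. So among directories for equal-size objects, grouping a few important objects and hashing the rest is optimal up to the stated slack and additive term, provided that the groups are chosen optimally and stored as above.

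## 4 A Case Study

Fix a connected pattern F of operations on g objects. Let the workload consist of t/g disjoint copies of F, with equal weights, unit sizes and capacities 2t/n. Let n → ∞ with t ≥ n log⁴ n, and require the miss weight to tend to zero. We apply Theorems 1 and 2 with P = T and ε = 1/log n. All additive terms are then o(t log n).

For the upper bound, make each copy a block with an optimal fractional cover, and spread the copies evenly. This plan has price at most (τ\*(F) − 1) log n per copy. For large n, the extra load in Theorem 2 fits within the original capacities.

For the lower bound, a plan of loss o(1) fully covers all but a fraction o(1) of the copies. A block containing j ≥ 1 such copies has excess at least jτ\*(F) − 1 ≥ j(τ\*(F) − 1). Since x_k ≤ 2t/n, the price is at least x(N) log n − O(t).

The optimal router therefore takes (τ\*(F) − 1 + o(1)) log n bits per copy. The same argument gives (g − 1 + o(1)) log n for the optimal directory. Table 1 lists some cases.

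| Pattern | Retrieval of all locations | Optimal directory | Optimal router |
|---|---|---|---|
| One object paired with each of g − 1 others | g | g − 1 | 0 |
| Triangle | 3 | 2 | 1/2 |
| Cycle of g pairs | g | g − 1 | g/2 − 1 |
| All d-subsets of g objects | g | g − 1 | g/d − 1 |

*Table 1. Leading coefficient of log n in the number of table bits per copy.*

As g grows, the last row shows that the factor in Theorem 3 cannot be improved. The first row shows that the gain on a particular workload can be unbounded.

For triangles we can also give the whole trade-off at a fixed miss weight 0 < v < 1.

- **Router.** A plan covers two pairs of a triangle with no excess, by putting y = 1 on their common object. At least a fraction 1 − 3v of the triangles must be fully covered, at excess ½ each. The optimal coefficient is max(1 − 3v, 0)/2.
- **Directory.** One pair costs excess 1 and all three cost excess 2, so each covered pair costs at least 2/3. Keeping a fraction 1 − v of the triangles whole attains this bound. The optimal coefficient is 2(1 − v).

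At v = 1/3, the best directory needs (4/3 + o(1)) log n bits per triangle, while the best router needs o(log n).

## 5 Summary

We have determined the look-up memory that correlation-aware placement requires for operations of bounded size, up to slack ε in misses and loads and the additive terms of Theorems 1 and 2. A group of co-located objects costs its fractional cover number minus one, measured in addresses. The cost of an address is the entropy with which this excess is spread over the nodes. Linear equations over ideal hash functions attain the bound, and no decoder that works for all namings does better. Locating each object separately replaces the cover number by the number of objects.

The results are asymptotic in the number of nodes. We do not claim that the construction saves space on the systems of 10 to 100 nodes evaluated in [19], where the additive terms dominate.
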